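# Exact matching prior pairs in any dimension: predictive distributions and Poisson intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching prior pair makes the posterior mean under one prior agree asymptotically with the maximum a posteriori (MAP) estimate under another. We determine when the agreement is exact for every sample, for two targets and in any dimension. The first prior is any probability measure of full support, the second is smooth and positive, and neither depends on the sample size.

Consider a smooth identifiable model with positive densities on a general sample space, subject to a regularity condition on the likelihood. We prove that the Bayesian predictive distribution always equals the MAP plug-in only if each observation is a missing-at-random record of independent coin tosses with independent beta priors. All such models and priors are exact. For the intensity vector of a smoothly embedded Poisson model, the only additional ingredient is a set of independent gamma totals. It follows that exact matching characterizes Dirichlet-tree priors for the multinomial model, and decomposability among discrete undirected graphical models.

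**Keywords:** Bayesian prediction, Characterization of priors, Dirichlet tree, Exchangeability, Rational maximum likelihood estimator

## 1. Introduction

Posterior expectations are computed by integration and MAP estimates by optimization. Under a common prior they differ, but they can be reconciled by giving each its own prior. Gribonval (2011) showed that, under Gaussian noise of a fixed level, every posterior mean is a MAP estimate for a modified prior. Okudo and Yano (2026) treated general regular models. They call two priors a *matching prior pair* if the posterior mean under the first and the MAP estimate under the second differ by $o_p(n^{-1})$, and they construct such pairs by information geometry. Neither prior depends on the sample size $n$.

Some of their pairs do much better than this theory promises. Their two conjugate examples match exactly. Their Poisson shrinkage pair works well with one hundred parameters and a single observation, and they suggest a high-dimensional Laplace approximation as a possible reason. That pair is in fact exact too (Section 2.3), although it is not a standard conjugate pair. This raises the question of which models and priors allow optimization to replace integration with no error at all.

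This paper answers the question for two targets. The first is the sampling density, whose posterior mean is the Bayesian predictive density. This target does not depend on the parameterization. Under conditions (A1) and (A2) below, with a prior of full support and a smooth positive MAP prior, there is only one mechanism for exact matching. Independent coins with unknown biases are tossed, some outcomes are hidden at random, and the biases have independent beta priors (Theorem 2.1). Discreteness of the sufficient statistic, factorization of the likelihood, prior independence and the beta form are all conclusions.

The second target is the intensity vector in a smoothly embedded model for Poisson counts. The answer is the same, with gamma totals added (Theorem 2.2). We do not classify exact pairs for other targets, such as natural parameters.

The proofs study the maximized log posterior $\Phi$ as a function of the counts. Exchangeability forces the equations $\partial_i\partial_j(\partial_i-\partial_j)\Phi=0$. We then follow the Hessian of $\Phi$ along lines of data on which the MAP estimate is constant. Its residues on these lines are projections, and their positivity lets us split off one coin at a time.

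Earlier work falls into three groups.

- **Matching means and modes.** For asymptotic matching, see also Ghosh and Liu (2011) and S. Yano (2026). Gribonval and Nikolova (2021) give exact representations for a fixed observation model, and Liu (2026) asks whether one regularizer can serve two noise levels. Komaki (1996) showed that a predictive density leaves the model at order $n^{-1}$ along the mixture mean curvature. This gives a necessary condition for exactness, but one that is vacuous for mixture families.
- **Dirichlet-type priors.** Their exactness in discrete models is familiar (Spiegelhalter and Lauritzen, 1990; MacKay, 1998). Tree and enriched versions were studied by Dennis (1991) and Consonni and Veronese (2001). Known characterizations start from a linear posterior mean (Diaconis and Ylvisaker, 1979), Johnson's sufficientness postulate (Zabell, 1982) or parameter independence (Geiger and Heckerman, 1997). They take the model as given, whereas exact matching determines the model as well.
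- **Rational estimators.** Huh (2014) and Duarte, Marigliano and Sturmfels (2021) describe the discrete models whose maximum likelihood estimate (MLE) is rational. We assume nothing algebraic, and show that exact matching selects an explicit subclass of these models.

Section 2 states the results and gives examples. Section 3 contains the proofs.

## 2. Exact matching prior pairs

### 2.1. Preparation

Let $\mathcal Y$ be a separable metric space with a $\sigma$-finite measure $dy$ that charges every nonempty open set. Observations $y^n=(y(1),\dots,y(n))$ are independent with density $p(y;\xi)$. The parameter ranges over a connected open set $\Xi\subset\mathbb R^d$, where $d\ge1$. We use two regularity conditions.

**(A1)** The density is positive, continuous in $y$ and $C^\infty$ in $\xi$. Distinct parameters give distinct densities. At each $\xi$, the scores $\nabla\log p(y;\xi)$, $y\in\mathcal Y$, span $\mathbb R^d$.

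**(A2)** Some finite sample has a log-likelihood $L$ with a maximizer $\xi_0$ such that:

- the Hessian of $L$ at $\xi_0$ is nonsingular, and the scores of the sample points at $\xi_0$ span $\mathbb R^d$;
- $\Lambda=L(\xi_0)-L$ is bounded away from zero outside each neighborhood of $\xi_0$;
- for each $y$ there is a constant $c_y$ with $\log p(y;\cdot)\le c_y(1+\Lambda)$.

Condition (A2) concerns a single sample. It holds in minimal regular exponential families. It also holds when $\mathcal Y$ is finite and the model is embedded in the open simplex: take a sample whose frequencies are close to a point of the model.

A *prior pair* $(\Pi,\pi_{\rm MAP})$ consists of a probability measure $\Pi$ with support $\Xi$ and a positive $C^\infty$ function $\pi_{\rm MAP}$ on $\Xi$. We do not assume that $\Pi$ has a density. A MAP estimate $\hat\xi$ is a maximizer of $\pi_{\rm MAP}(\xi)\prod_t p(y(t);\xi)$. Under a change of coordinates we carry $\pi_{\rm MAP}$ along as a function, without a Jacobian. The pair is *exact* if, for every $n\ge0$ and every sample $y^n$, ties included, some MAP estimate satisfies

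$$
\int p(y;\xi)\,\Pi(d\xi\mid y^n)=p(y;\hat\xi)\qquad\text{for all }y\in\mathcal Y. \tag{2.1}
$$

If the density is affine in $\xi$, as in the multinomial model, (2.1) says that the posterior mean of $\xi$ is $\hat\xi$.

A *coin model* with $d$ coins is a family of probability densities

$$
q(y;\theta)=h(y)\prod_{j=1}^d\theta_j^{\mathbf 1[y\in A_j]}(1-\theta_j)^{\mathbf 1[y\in B_j]},\qquad\theta\in(0,1)^d. \tag{2.2}
$$

Here $h>0$, and for each $j$ the sets $A_j$ and $B_j$ are disjoint and have positive measure. Put $C_j=A_j\cup B_j$. Differentiating $\int q\,dy=1$ gives

$$
\theta_j=P_\theta(A_j)/P_\theta(C_j). \tag{2.3}
$$

The name has the following explanation. Since $q$ is affine in each $\theta_j$, we can sample from it by tossing independent coins $Z_j\sim{\rm Bernoulli}(\theta_j)$ and drawing $y$ from $q(\cdot;Z)$. The outcome reveals $Z_j=1$ if $y\in A_j$, and $Z_j=0$ if $y\in B_j$. Its conditional density does not depend on the coins that it leaves hidden. Those coins are therefore missing at random in the sense of Rubin (1976).

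For $u\in\mathbb R^k$ and a nonempty set $S\subset\{1,\dots,k\}$, write $u_S=\sum_{i\in S}u_i$ and $|u|=\sum_iu_i$. Let $1_S$ be the indicator vector of $S$, and let $e_i=1_{\{i\}}$.

### 2.2. Main results

The first theorem determines the model and both priors.

**Theorem 2.1.** *Assume (A1) and (A2), and let $(\Pi,\pi_{\rm MAP})$ be an exact pair. Then there are a coin model $q$ with $d$ coins and a diffeomorphism $\xi\mapsto\theta$ of $\Xi$ onto an open subset of $(0,1)^d$ of full Lebesgue measure such that $p(y;\xi)=q(y;\theta)$. Moreover, for some $\alpha_j,\beta_j>0$,*

$$
\theta\sim\bigotimes_{j=1}^d{\rm Beta}(\alpha_j,\beta_j)\ \text{ under }\Pi,\qquad
\pi_{\rm MAP}\propto\prod_{j=1}^d\theta_j^{\alpha_j}(1-\theta_j)^{\beta_j}. \tag{2.4}
$$

*Conversely, (2.4) is an exact pair for every coin model on $(0,1)^d$.*

In particular, one observation must have a sufficient statistic with at most $3^d$ values.

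We next consider observations consisting of $k$ independent Poisson counts with intensity vector $\lambda(\xi)$. A *Poisson coin model* has parameters $(\tau,\theta)\in(0,\infty)^m\times(0,1)^{d-m}$, with $0\le m\le d$, and intensities

$$
\lambda_i=h_i\prod_{l=1}^m\tau_l^{\mathbf 1[i\in S_l]}\prod_{j=1}^{d-m}\theta_j^{\mathbf 1[i\in A_j]}(1-\theta_j)^{\mathbf 1[i\in B_j]}. \tag{2.5}
$$

Here $h_i>0$, the blocks $S_l$ are disjoint and nonempty, and each pair $A_j,B_j$ is disjoint and nonempty. We require $|\lambda|-\sum_l\tau_l$ to be constant. Differentiating this constraint gives $\tau_l=\lambda_{S_l}$ and $\theta_j=\lambda_{A_j}/\lambda_{C_j}$.

**Theorem 2.2.** *Let $\lambda:\Xi\to(0,\infty)^k$ be a $C^\infty$ embedding and let $(\Pi,\pi_{\rm MAP})$ be a prior pair. Suppose that, for every Poisson sample, the posterior mean of $\lambda$ equals $\lambda(\hat\xi)$ for some MAP estimate $\hat\xi$. Then the model is diffeomorphic to an open subset of full measure of a Poisson coin model. Under $\Pi$ the coordinates are independent, with $\tau_l\sim{\rm Gamma}(a_l,b_l)$ and $\theta_j\sim{\rm Beta}(\alpha_j,\beta_j)$, and*

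$$
\pi_{\rm MAP}\propto\prod_l\tau_l^{a_l}e^{-b_l\tau_l}\prod_j\theta_j^{\alpha_j}(1-\theta_j)^{\beta_j}. \tag{2.6}
$$

*Conversely, every Poisson coin model with these priors has this matching property.*

For Poisson models, "exact" refers to the property in Theorem 2.2. If $u$ is the vector of total counts, the common estimate is (2.5) evaluated at

$$
\bar\tau_l=\frac{u_{S_l}+a_l}{n+b_l},\qquad
\bar\theta_j=\frac{u_{A_j}+\alpha_j}{u_{C_j}+\alpha_j+\beta_j}. \tag{2.7}
$$

**Remark 2.1.** Improper priors are covered as well. Suppose that an initial sample gives a proper posterior and that matching holds for all samples extending it. Multiply both priors by the likelihood of the initial sample and apply the theorems. The original priors then have the same form, with hyperparameters that are real but not necessarily positive.

A *Dirichlet-tree distribution* on the simplex is obtained by splitting $\{1,\dots,k\}$ recursively in two until only singletons remain, and giving the splitting proportions independent beta laws. Dirichlet distributions are special cases.

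**Corollary 2.1.** *Let $\Pi$ be a probability measure of full support.*

1. *In the full multinomial model, $\Pi$ belongs to an exact pair if and only if it is a Dirichlet-tree distribution.*
2. *In the Poisson sequence model $\lambda\in(0,\infty)^k$, $\Pi$ belongs to an exact pair if and only if the cells can be divided into blocks with gamma totals and Dirichlet-tree proportions, all independent.*

*Proof.* These priors are instances of the two theorems, so we need only prove necessity.

In the Poisson case the blocks cover all cells, because the total of the remaining cells is constant. Substituting $\tau_l=\lambda_{S_l}$ and $\theta_j=\lambda_{A_j}/\lambda_{C_j}$ in (2.5) gives identities between rational functions of $\lambda$. The multinomial case gives the same identities with one block, on writing $p=\lambda/|\lambda|$.

By unique factorization, any set of two or more cells that occurs among the $S_l,A_j,B_j$ must also occur among the $C_j$. Starting from the blocks, we can therefore keep splitting until we reach singletons. This uses $k-m$ distinct coins, which is all of them. ∎

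**Corollary 2.2.** *An undirected graphical model for finitely many finite-valued variables has an exact pair if and only if its graph is decomposable.*

*Proof.* A decomposable model is a Bayesian network, and hence a coin model (Section 2.3.2).

Conversely, a graphical model is closed in the open simplex. If it has an exact pair, it is therefore a whole coin model. For positive counts its MLE is (2.2) at $\theta_j=u_{A_j}/u_{C_j}$, a rational function of the counts. The constants $h$ are rational, since the uniform table has the uniform MLE. An undirected graphical model has a rational MLE only if it is decomposable (Geiger, Meek and Sturmfels, 2006, Theorem 4.4). ∎

For finite sample spaces, weaker hypotheses already force the coin structure. The second part below concerns the sequences used in predictive resampling (Fong, Holmes and Walker, 2023).

**Proposition 2.1.** *Let $\mathcal Y$ be finite and let $\xi\mapsto p(\cdot;\xi)$ be a $C^\infty$ embedding in the open simplex. Let $\pi_{\rm MAP}$ be positive and $C^\infty$, and suppose that every sample, including the empty one, has a MAP estimate.*

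1. *Fix $\xi_0$. Suppose that, for some $\Pi$, the two sides of (2.1) differ by $o(n^{-3d})$, uniformly over samples with frequencies near $p(\cdot;\xi_0)$. Then every neighborhood of $\xi_0$ contains an open set on which the model and $\pi_{\rm MAP}$ have the forms in (2.2) and (2.4), with real exponents.*
2. *Draw each new observation from the current MAP plug-in. If the resulting sequence is exchangeable, then the model is a dense open subset of a coin model and $\pi_{\rm MAP}$ is as in (2.4).*

### 2.3. Examples

#### 2.3.1. Poisson shrinkage priors

Okudo and Yano (2026) use the shrinkage prior of Komaki (2006) and its matching partner:

$$
\pi_{\rm MAP}(\lambda)=|\lambda|^{-\gamma}\prod_i\lambda_i^{c_i},\qquad
\Pi(d\lambda)=\pi_{\rm MAP}(\lambda)\prod_i\frac{d\lambda_i}{\lambda_i}.
$$

Under the posterior, $|\lambda|$ is gamma and $\lambda/|\lambda|$ is an independent Dirichlet vector. The MAP objective separates in the same way. Whenever the posterior is proper, both estimates of $\lambda_i$ equal

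$$
\frac{|u|+|c|-\gamma}{n}\cdot\frac{u_i+c_i}{|u|+|c|}.
$$

This holds for every dimension and every $n\ge1$, which explains their high-dimensional experiment.

Corollary 2.1 shows how far the phenomenon extends. Further factors $\lambda_S^{c_S}$ can be inserted as long as any two of the sets are nested or disjoint. Nontrivial factors for two crossing sets, such as a row and a column of a table, destroy exactness.

#### 2.3.2. Bayesian networks

In a discrete Bayesian network, choose a binary splitting tree for each variable and each configuration of its parents. Attach a coin to every split. An observation reveals the coins along the paths it takes, each at most once, so the network is a coin model. Independent Dirichlet priors on the conditional distributions have the form (2.4).

#### 2.3.3. A coin model without an order

Write $\theta_j'=1-\theta_j$, and consider five outcomes with probabilities

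$$
\theta_1\theta_2\theta_3,\qquad\theta_1'\theta_2'\theta_3',\qquad\theta_1'\theta_2,\qquad\theta_2'\theta_3,\qquad\theta_3'\theta_1 .
$$

They sum to one because they correspond to a well-known partition of $\{0,1\}^3$ into subcubes. No coin is revealed by every outcome, so these coins cannot be read one after another along a tree. Independent beta priors still give an exact pair. Missingness mechanisms that are not sequential are discussed by Robins and Gill (1997).

## 3. Proofs

We set up notation and state four lemmas, then prove Theorem 2.1. The lemmas are proved afterwards, followed by the remaining results.

### 3.1. The maximized log posterior

Let $\ell=(\ell_1,\dots,\ell_k)$ and $\rho$ be smooth functions of $\xi$. Assume that the $k\times d$ Jacobian $D$ of $\ell$ has rank $d$ at the points considered. Put

$$
F(\xi;u)=u\cdot\ell(\xi)+\rho(\xi),\qquad J=-\nabla_\xi^2F,\qquad N_\xi=\{u\in\mathbb R^k:D^\top u+\nabla\rho=0\}.
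$$

Thus $N_\xi$ is the affine space of data for which $\xi$ is a critical point. If $u\in N_\xi$ and $J$ is invertible, the critical point moves smoothly with $u$. Its critical value $\Phi(u)$ satisfies

$$
\nabla\Phi=\ell,\qquad \partial\xi/\partial u=J^{-1}D^\top,\qquad\nabla^2\Phi=DJ^{-1}D^\top. \tag{3.1}
$$

Since $J$ is affine in $u$, repeated differentiation gives the following fact.

**(R)** For fixed $\xi$, every derivative of $\Phi$ at $(\xi,u)$ is a polynomial in $u\in N_\xi$ divided by a power of $\det J$. For third derivatives the third power suffices.

Write $\partial_i=\partial/\partial u_i$ and $\partial_v=\sum_iv_i\partial_i$. We call $(\ell,\rho)$ *coherent* on an open set $U$ if

$$
\partial_i\partial_j(\partial_i-\partial_j)\Phi=0\qquad\text{for all }i,j \tag{3.2}
$$

at every such point $(\xi,u)$ with $\xi\in U$. By (R), it suffices to check (3.2) on a nonempty relatively open subset of each $N_\xi$. Every function of a single sum $u_S$ satisfies (3.2).

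We will use a particular branch of $\Phi$. Let $x^0\ge0$ with $|x^0|=1$, and let $\xi_0$ be a nondegenerate local maximizer of $x^0\cdot\ell$. Choose a small ball $V$ around $\xi_0$, then a small $\delta$, then a large $R$. Define the convex open sets

$$
K=\{u\in(0,\infty)^k:\|u/|u|-x^0\|<\delta\},\qquad\Omega=\{u\in K:|u|>R\}.
$$

Apply the implicit function theorem to $F/|u|$. For $u\in\Omega$, the matrix $J$ is positive definite on $V$, and $F$ has a unique critical point $\hat\xi(u)$ there. Only $R$ depends on $\rho$.

Both $\hat\xi$ and $\Phi/|u|$ are smooth functions of $(u/|u|,1/|u|)$, up to $1/|u|=0$. Let $\xi_{\rm ML}$ and $\Phi_{\rm ML}$ be the corresponding functions for $\rho=0$. They are homogeneous of degrees $0$ and $1$, and

$$
\Phi(u)=\Phi_{\rm ML}(u)+\rho(\xi_{\rm ML}(u))+O(|u|^{-1}). \tag{3.3}
$$

This expansion can be differentiated termwise. By (3.1), both $\hat\xi$ and $\xi_{\rm ML}$ are submersions. In particular, $U=\xi_{\rm ML}(K)$ is open.

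Suppose in addition that $\Lambda=x^0\cdot\{\ell(\xi_0)-\ell\}$ is bounded away from zero outside $V$, and that $\rho$ and each $\ell_i$ are bounded above by a multiple of $1+\Lambda$. Write $u=rx^0+u'$ with $u'\ge0$ and $|u'|=O(\delta|u|)$. Then

$$
F(\xi;u)-F(\xi_0;u)\le-r\Lambda+(c_1|u'|+c_2)(1+\Lambda),
$$

where $c_1$ does not depend on $\rho$. For small $\delta$ and large $R$, the right side is negative outside $V$. Hence $\hat\xi(u)$ is the unique global maximizer, and again only $R$ depends on $\rho$.

**Lemma 3.1.** *Let $W$ be a linear combination of third derivatives of $\Phi$ with constant coefficients. Suppose that for each $x\in K$ there is a sequence with $|u|\to\infty$ and $u/|u|\to x/|x|$ along which $W(u)=o(|u|^{-3d})$. Then $W=0$ at every $(\xi,u)$ with $\xi\in U$, $u\in N_\xi$ and $J$ invertible.*

**Lemma 3.2.** *Let $k\ge2$. A smooth solution of (3.2) on a convex open set has the form*

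$$
\Phi(u)=\sum_S\phi_S(u_S)+\text{a polynomial}.
$$

*Each $\phi_S^{(k)}(u_S)$ is a fixed linear combination of $k$-th derivatives of $\Phi$. On a convex cone in $(0,\infty)^k$, a solution homogeneous of degree $1$ is $\sum_S\kappa_Su_S\log u_S$ plus an affine function. A solution homogeneous of degree $0$ is a linear combination of $1$ and the functions $\log u_S$.*

**Lemma 3.3.** *Let $(\ell,\rho)$ be coherent on an open set on which $\sum_ie^{\ell_i}$ is constant. Then some nonempty open subset has coordinates $\theta_1,\dots,\theta_d\in(0,1)$ in which, up to additive constants,*

$$
\ell=\sum_j\{1_{A_j}\log\theta_j+1_{B_j}\log(1-\theta_j)\},\qquad
\rho=\sum_j\{\alpha_j\log\theta_j+\beta_j\log(1-\theta_j)\}.
$$

*Here $A_j$ and $B_j$ are disjoint and nonempty, and $\alpha_j,\beta_j$ are real.*

**Lemma 3.4.** *Let $\mu\ne0$ be a finite measure on $(0,\infty)^k$, and put $M(u,n)=\int\lambda^ue^{-n|\lambda|}\,d\mu$, where $\lambda^u=\prod_i\lambda_i^{u_i}$. Fix a Poisson coin model and real constants $a_l,b_l,\alpha_j,\beta_j$. Suppose that, for each $i$, the ratio $M(u+e_i,n)/M(u,n)$ equals (2.5) evaluated at (2.7), at all sufficiently distant lattice points of an open cone of positive vectors $(u,n)$.*

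*Then the constants are positive, and $\mu$ is proportional to the law of (2.5) under the corresponding independent gamma and beta distributions.*

When $m=0$ and $\mu$ lies on the simplex, $n$ plays no role in Lemma 3.4. This is the case needed for Theorem 2.1.

### 3.2. Proof of Theorem 2.1

For the converse, the $\theta_j$ are independent beta variables under the posterior. Their means are the $\bar\theta_j$ of (2.7), where $u_A$ counts the observations in $A$. Since $q$ is affine in each coordinate, the predictive density is $q(\cdot;\bar\theta)$. The same point maximizes the likelihood times $\pi_{\rm MAP}$.

Now let the pair be exact. Put $\rho=\log\pi_{\rm MAP}$ and $\ell_y=\log p(y;\cdot)$. The function $\rho$ is bounded above because the empty sample has a MAP estimate.

**Step 1: Exchangeability implies coherence.** Let $Y=\{y_1,\dots,y_k\}$ contain the points of the sample in (A2). Take $\ell_i=\ell_{y_i}$, and let $x^0$ be the vector of relative frequencies of that sample.

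A lattice point $u\in\Omega$ represents a sample with MAP estimate $\hat\xi(u)$. By (2.1) and (3.1), its log predictive density at $y_i$ is $\partial_i\Phi(u)$. The joint predictive density of two further observations does not depend on their order. So, for $v=e_j$,

$$
\partial_i\Phi(u)+\partial_v\Phi(u+e_i)=\partial_v\Phi(u)+\partial_i\Phi(u+v), \tag{3.4}
$$

provided the three points lie in $\Omega$. For any vector $v$, the right side minus the left side equals

$$
\iint_{s,t\ge0,\ s+t\le1}\partial_i\partial_v(\partial_v-\partial_i)\Phi(u+se_i+tv)\,ds\,dt. \tag{3.5}
$$

The integrand therefore has a zero in each of these triangles. By Lemma 3.1, $(\ell,\rho)$ is coherent on $U$. By (3.3), the functions $\Phi_{\rm ML}$ and $\rho\circ\xi_{\rm ML}$ solve (3.2) on $K$.

**Step 2: Reduction to finitely many outcomes.** First let $Y$ consist of exactly the sample points in (A2). Call the resulting sets $K_0$ and $U_0$. Then $U_0$ is a neighborhood of $\xi_0$.

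Appending a fixed observation $y$ to every sample replaces $\rho$ by $\rho+\ell_y$ and leaves $K_0$ unchanged. Step 1 applies to both functions, so $\ell_y\circ\xi_{\rm ML}$ solves (3.2) on $K_0$. It is homogeneous of degree $0$. By Lemma 3.2, the restrictions of all the $\ell_y$ to $U_0$ lie in one finite-dimensional space.

Enlarge $Y$ so that every $\ell_y$ has the form $v\cdot\ell+v_0$ on $U_0$. For this $Y$ choose $V\subset U_0$, and call the resulting sets $K_1$ and $U_1$. By Lemma 3.2, $\Phi_{\rm ML}$ equals $\sum_S\kappa_Su_S\log u_S$ plus an affine function on $K_1$.

Fix $y$, with its coefficient vector $v$. A large sample $u$ with $y$ appended has MAP estimate $\hat\xi(u+v)$. The log predictive density at $y$ given $u$ is $\partial_v\Phi(u)+v_0$. Exchanging $y_i$ and $y$ thus gives (3.4) for this $v$. By (3.5), Lemma 3.1 and (3.3),

$$
0=\partial_i\partial_v(\partial_v-\partial_i)\Phi_{\rm ML}=-\sum_{S\ni i}\frac{\kappa_Sv_S(v_S-1)}{u_S^2}.
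$$

The functions $u_S^{-2}$ are linearly independent. Hence $v_S\in\{0,1\}$ whenever $\kappa_S\neq0$. We also have

$$
\ell_y\circ\xi_{\rm ML}=\partial_v\Phi_{\rm ML}+v_0=\sum_S\kappa_Sv_S\log u_S+\text{const}.
$$

So, up to additive constants, only finitely many functions $\ell_y$ occur on $U_1$.

We extend this to $\Xi$. Suppose that $f=p(y;\cdot)-c\,p(y';\cdot)$ vanishes on $U_1$. Take a large sample whose MAP estimate lies in $U_1$ after either $y$ or $y'$ is appended, and let $\mathrm E$ be its posterior expectation. Applying (2.1) to the two extended samples gives

$$
\mathrm E[f\,p(y;\cdot)]=\mathrm E[f\,p(y';\cdot)]=0 .
$$

Thus $\mathrm E f^2=0$. Since $\Pi$ has full support, $f=0$ on $\Xi$.

It follows that $\mathcal Y$ splits into finitely many classes of points with proportional likelihoods. The classes are closed by continuity in $y$. They are therefore open and have positive measure. The class of an observation is a sufficient statistic, and the model for it inherits (A1), (A2) and exactness. If it is a coin model, so is the original one.

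**Step 3: The finite case.** Let $\mathcal Y=\{1,\dots,k\}$. By Step 1 and Lemma 3.3, the model and $\pi_{\rm MAP}$ have the required forms on an open set $U_*\subset U$, with real exponents. The polynomial identity $\sum_iq(i;\theta)=1$ extends to all $\theta$, so $q$ is a coin model.

For distant lattice points of a suitable open cone, $\hat\xi(u)$ lies in $U_*$. The critical point equation then says that its coordinates are $\bar\theta(u)$. By Lemma 3.4, the exponents are positive, and the law of $p(\cdot;\xi)$ under $\Pi$ is the law of $q(\cdot;\theta)$ under independent beta distributions.

Define $\theta(\xi)$ on all of $\Xi$ by (2.3). Then $p(\cdot;\xi)=q(\cdot;\theta(\xi))$ holds $\Pi$-almost everywhere, and hence everywhere by continuity. By (A1), the map $\theta$ is an injective immersion. It is therefore a diffeomorphism onto an open set, which has full measure because it carries the beta law.

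Finally, (2.1) now shows that $\bar\theta(u)$ is a MAP estimate for every $u$. These points are dense in the cube, as one sees by taking $u$ close to $nq(\cdot;\theta)$. Let $\rho_*$ be the logarithm of the product in (2.4). Both $u\cdot\ell+\rho$ and $u\cdot\ell+\rho_*$ are stationary at $\bar\theta(u)$. Hence $\nabla(\rho-\rho_*)$ vanishes on a dense set, and $\rho-\rho_*$ is constant on the connected set $\Xi$. ∎

### 3.3. Proofs of the lemmas

*Proof of Lemma 3.1.* On $\Omega$ we have a locally uniform expansion

$$
W(u)=\sum_{r=2}^{3d}|u|^{-r}W_r(u/|u|)+O(|u|^{-3d-1})
$$

with continuous coefficients. The hypothesis shows successively that $W_2,\dots,W_{3d}$ vanish.

Let $\xi=\xi_{\rm ML}(x)$ with $x\in K$, and let $u\in N_\xi$. Since $D^\top x=0$, the line $u+sx$ lies in $N_\xi$. For large $s$ it lies in $\Omega$, and $\hat\xi=\xi$ there. By (R), $W\det(J)^3$ is a polynomial in $s$ on this line. It is $O(s^{-1})$, so it is zero. Now put $s=0$. ∎

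*Proof of Lemma 3.2.* Equation (3.2) says that $\partial_i^2\partial_j\Phi=\partial_i\partial_j^2\Phi$. A derivative of order $r$ therefore depends only on $r$ and on the set $I$ of indices that occur in it. Denote it by $G_I^r$. For $r\ge k$ define

$$
H_S^r=\sum_{I\supset S}(-1)^{\#(I\setminus S)}G_I^r,\qquad\text{so that}\qquad G_I^r=\sum_{S\supset I}H_S^r .
$$

We have $\partial_jG_I^k=G^{k+1}_{I\cup\{j\}}$. Thus $\partial_jH_S^k=H_S^{k+1}$ for $j\in S$. For $j\notin S$ the terms cancel in pairs, and $\partial_jH_S^k=0$.

By convexity, $H_S^k$ is a function of $u_S$ alone. Let $\phi_S$ be a $k$-fold antiderivative of that function. All $k$-th derivatives of $\Phi-\sum_S\phi_S(u_S)$ vanish, so this difference is a polynomial.

If $\Phi$ is homogeneous of degree $1$ or $0$, then $H_S^k$ is a multiple of $u_S^{1-k}$ or $u_S^{-k}$. We may then take $\phi_S$ to be a multiple of $u_S\log u_S$ or $\log u_S$. The second derivatives of the remaining polynomial in the first case, and its first derivatives in the second, are homogeneous of degree $-1$. They therefore vanish. ∎

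The next proof uses the spectral theorem in the following form. If $g$ is positive definite and $J$ is symmetric, there are finitely many distinct real numbers $\nu$ and symmetric matrices $E_\nu$ with

$$
(J+sg)^{-1}=\sum_\nu\frac{E_\nu}{s+\nu},\quad E_\nu gE_{\nu'}=\delta_{\nu\nu'}E_\nu,\quad JE_\nu=\nu gE_\nu,\quad\sum_\nu E_\nu=g^{-1}. \tag{3.6}
$$

Set $E_\nu=0$ for all other $\nu$. The grouping of linear forms below is analogous to the Cayley decomposition of dual defective toric varieties (Furukawa and Ito, 2021), although we use no result from that theory.

*Proof of Lemma 3.3.* We use induction on $d$, the case $d=0$ being trivial.

Put $p_i=e^{\ell_i}$ and $P={\rm diag}(p)$. Differentiating the constant $|p|$ twice gives

$$
D^\top p=0,\qquad g:=-\sum_ip_i\nabla^2\ell_i=D^\top PD\succ0 .
$$

Fix $\xi_0$, and use the branch of Section 3.1 with $x^0$ proportional to $p(\xi_0)$. Lemma 3.2 applies to $\Phi$ on $\Omega$.

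Let $\Omega_0$ be the nonempty open set of $u\in\Omega$ for which $p=p(\hat\xi(u))$ lies in $K$. For such $u$, the half-line $u+sp$, $s\ge0$, stays in $\Omega$, and $\hat\xi$ is constant on it. With $J$ evaluated at $u$, (3.1) gives

$$
D(J+sg)^{-1}D^\top=\sum_S\phi_S''(u_S+sp_S)\,1_S1_S^\top+\text{a polynomial in }s. \tag{3.7}
$$

**Step 1: The residues are projections.** By (R) and Lemma 3.2, $\phi_S^{(k)}(u_S+sp_S)$ is rational in $s$. Its poles are zeros of $\det(J+sg)$, so they are real. Hence $\phi_S^{(k)}(x)$ is, for large $x$, a rational function with real poles.

Integrate its partial fraction expansion $k-2$ times. For large $x$, the function $\phi_S''(x)$ is then a finite linear combination of

$$
x^r,\qquad(x+\alpha)^{-r-1},\qquad(x+\alpha)^r\log(x+\alpha),\qquad r\ge0,\ \alpha\in\mathbb R .
$$

These functions are linearly independent. Let $\gamma_{S,\alpha}$ be the coefficient of $(x+\alpha)^{-1}$. For each of the finitely many pairs with $\gamma_{S,\alpha}\ne0$, define

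$$
\nu_{S,\alpha}(u)=\frac{u_S+\alpha}{p_S(\hat\xi(u))}.
$$

Comparing the coefficients of $(s+\nu)^{-1}$ in (3.6) and (3.7) gives

$$
DE_\nu D^\top=\sum_{(S,\alpha):\ \nu_{S,\alpha}(u)=\nu}\frac{\gamma_{S,\alpha}}{p_S}\,1_S1_S^\top . \tag{3.8}
$$

There is at least one pair, because $Dg^{-1}D^\top\ne0$.

Shrink $\Omega_0$ to a nonempty open set $\Omega'$ on which any two of the functions $\nu_{S,\alpha}$ agree everywhere or nowhere. Fix one class $G$ of pairs whose functions agree. A set $S$ occurs at most once in $G$, so we index its members by $S$ and write $\alpha_S$ and $\gamma_S$. Define

$$
H(x)=\sum_{S\in G}\frac{\gamma_S}{x_S}\,1_S1_S^\top,\qquad x\in(0,\infty)^k .
$$

On the open set $U'=\hat\xi(\Omega')$, equations (3.6) and (3.8) give

$$
H(p)\,P\,H(p)=H(p),\qquad \sum_{S\in G}\gamma_S1_S=H(p)\,p=0. \tag{3.9}
$$

Moreover, for $\xi\in U'$,

$$
(u_S+\alpha_S)/p_S(\xi)\ \text{ is the same for all }S\in G\qquad(u\in N_\xi). \tag{3.10}
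$$

Indeed, these affine functions of $u$ agree on the nonempty relatively open set $\Omega'\cap N_\xi$.

**Step 2: The class contains two nested sets.** By (3.3) and Lemma 3.2, the local MLE $\hat p(x)=p(\xi_{\rm ML}(x))$ has the form

$$
\hat p_i(x)=c_i\prod_{S\ni i}x_S^{\kappa_S},\qquad c_i>0 .
$$

This formula extends $\hat p$ to a positive real-analytic function on $(0,\infty)^k$.

Consider the nonempty open set of $x\in K$ with $\xi_{\rm ML}(x)\in U'$. There $D^\top x=0$, so the linear part of (3.10) shows that $x_S/\hat p_S(x)$ is the same for all $S\in G$. The first identity in (3.9) also holds there, with $p=\hat p(x)$. By analyticity, both statements hold for every $x\in(0,\infty)^k$.

The first statement makes $H(x)$ a positive multiple of $H(\hat p(x))$. The second makes $H(\hat p(x))$ positive semidefinite. Hence

$$
H(x)\succeq0\qquad\text{for all }x\in(0,\infty)^k .
$$

By the second identity in (3.9), some $C\in G$ has $\gamma_C<0$. Take $x_i=\varepsilon$ on $C$ and $x_i=1$ elsewhere. If no other member of $G$ were contained in $C$, then $H(x)_{ii}$ would tend to $-\infty$ for $i\in C$ as $\varepsilon\to0$. So $G$ contains a set $A\subsetneq C$.

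**Step 3: Splitting off a coin.** Put $B=C\setminus A$, $\alpha=\alpha_A$ and $\beta=\alpha_C-\alpha_A$. By (3.10),

$$
\frac{u_A+\alpha}{p_A}=\frac{u_B+\beta}{p_B}\qquad(\xi\in U',\ u\in N_\xi). \tag{3.11}
$$

The vector $1_A/p_A-1_B/p_B$ is thus orthogonal to $\ker D^\top$. It equals $DX$ for a smooth vector field $X$ on $U'$. Regard $X$ as a derivation. Since $XF=0$ for $u\in N_\xi$, equation (3.11) gives

$$
X\ell=\frac{1_A}{p_A}-\frac{1_B}{p_B},\qquad X\rho=\frac\alpha{p_A}-\frac\beta{p_B}.
$$

In particular, $Xp_A=1$ and $Xp_B=-1$. The function $\theta=p_A/p_C$ therefore satisfies $X\log\theta=1/p_A$ and $X\log(1-\theta)=-1/p_B$.

Choose local coordinates $(\theta,\xi')$ on a box, with $X\xi'=0$. In these coordinates,

$$
\ell=1_A\log\theta+1_B\log(1-\theta)+\ell'(\xi'),\qquad
\rho=\alpha\log\theta+\beta\log(1-\theta)+\rho'(\xi').
$$

The Jacobian of $\ell'$ has rank $d-1$. Fixing $\theta$ shows that $\sum_ie^{\ell_i'}$ becomes constant after constants are added to the $\ell_i'$. Adding constants does not affect coherence.

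It remains to check that $(\ell',\rho')$ is coherent. Let $\Phi'$ and $N'_{\xi'}$ be its critical value and data spaces. Take a distant point on a line in $N_{(\theta,\xi')}$ with direction $p$. For all nearby $u\in N'_{\xi'}$, the point $(\bar\theta(u),\xi')$ lies in the box and is a nondegenerate critical point of $F$. Near such $u$,

$$
\Phi=\Phi'+\eta(u_A+\alpha)+\eta(u_B+\beta)-\eta(u_C+\alpha+\beta),\qquad\eta(x)=x\log x .
$$

The last three terms satisfy (3.2). So $\Phi'$ satisfies (3.2) on a nonempty relatively open subset of each $N'_{\xi'}$, and (R) gives coherence. The induction hypothesis completes the proof. ∎

*Proof of Lemma 3.4.* Write $z=(u,n)$. If $z$ has positive entries, the integrand defining $M(z)$ is bounded. Hence $M$ is holomorphic where all real parts are positive.

After clearing denominators, the hypothesis says that

$$
f_i(z)=Q_i(z)M(u+e_i,n)-P_i(z)M(u,n)
$$

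vanishes at distant lattice points of the cone, for certain polynomials $P_i$ and $Q_i$. Choose a distant lattice point $z^*$ and linearly independent lattice vectors $w_1,\dots,w_{k+1}$, all in a convex subcone.

We use Carlson's theorem in the following form (Titchmarsh, 1939, Section 5.81). A holomorphic function on ${\rm Re}\,\zeta\ge0$ that is bounded by $c(1+|\zeta|)^Ne^{c\,{\rm Re}\,\zeta}$ and vanishes at the nonnegative integers is zero. Apply it to $f_i(z^*+\sum_r\zeta_rw_r)$, one variable at a time. Then $f_i$ vanishes on an open set, and so at every positive $z$.

Let $\mu_0$ be the image under (2.5) of the possibly infinite measure

$$
\prod_l\tau_l^{a_l-1}e^{-b_l\tau_l}\,d\tau_l\ \prod_j\theta_j^{\alpha_j-1}(1-\theta_j)^{\beta_j-1}\,d\theta_j .
$$

Fix a large $n$ and a lattice point $u^*$ with large entries. For $u\ge u^*$, the integrals for $\mu_0$ are finite and obey the same recursion as $M(u,n)$. Thus the measures $\lambda^{u^*}e^{-n|\lambda|}\mu$ and $\lambda^{u^*}e^{-n|\lambda|}\mu_0$ have proportional moments.

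The second measure has an exponential moment, so its moments determine it. Therefore $\mu$ is proportional to $\mu_0$. Since $\mu$ is finite, all the constants are positive. ∎

### 3.4. Proof of Theorem 2.2

In a Poisson coin model, the likelihood is proportional to

$$
\prod_l\tau_l^{u_{S_l}}e^{-n\tau_l}\prod_j\theta_j^{u_{A_j}}(1-\theta_j)^{u_{B_j}} .
$$

The coordinates are independent under the posterior. Their means (2.7) maximize the MAP objective, and (2.5) is affine in each coordinate. This proves the converse.

For the direct part, put $\ell_i=\log\lambda_i$ and treat $n$ as an extra count attached to $\ell_0=-|\lambda|$. Fix $\xi_0$, and use the branch of Section 3.1 around the direction $(u,n)=(\lambda(\xi_0),1)$. Since $\lambda$ is an embedding and $\rho=\log\pi_{\rm MAP}$ is bounded above, this branch is the global maximizer.

Write $\hat\lambda=\lambda(\hat\xi)$ and $T=|\hat\lambda|$. By (3.1),

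$$
T=-\partial_n\Phi,\qquad\partial_n\log\hat\lambda_i=-\partial_iT. \tag{3.12}
$$

Let $M$ be as in Lemma 3.4, for the law of $\lambda$ under $\Pi$. At lattice points of $\Omega$ we have $\hat\lambda_i=M(u+e_i,n)/M(u,n)$. Hence (3.4) holds for $v=e_j$, and Lemma 3.1 gives (3.2) for $1\le i,j\le k$.

**Step 1: Comparing different sample sizes.** Let lattice points $(u,n)$ tend to infinity in a direction of $K$, and let $\mathrm E$ be the posterior expectation.

For $r=\pm\lfloor\sqrt n\rfloor$, the ratio $\mathrm E\lambda_i^r=M(u+re_i,n)/M(u,n)$ is a product of $|r|$ factors of the form $\hat\lambda_i^{\pm1}\{1+O(n^{-1/2})\}$. Thus $\mathrm E(\lambda_i/\hat\lambda_i)^r=O(1)$ for both signs. Consequently, for each $N$, the $N$-th absolute moments of $\lambda_i-\hat\lambda_i$ and of $|\lambda|-T$ are $O(n^{-N/2})$.

For real $t\ge0$ put

$$
f(t)=\mathrm E\Big[\{\lambda_i-\hat\lambda_i(u,n+t)\}\,e^{-t(|\lambda|-T(u,n))}\Big].
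$$

Exactness at sample size $n+t$ gives $f(t)=0$ for integers $t$. The exponential factor is bounded for $t\in[0,N]$, and $\partial_n^r\hat\lambda_i=O(n^{-r})$. So $f^{(N)}=O(n^{-N/2})$ on this interval. Repeated use of Rolle's theorem gives $f'(0)=O(n^{-N/2})$.

On the other hand, $\mathrm E[\lambda_i|\lambda|]=\hat\lambda_i\,T(u+e_i,n)$. With (3.12), this gives

$$
f'(0)=-\hat\lambda_i\{T(u+e_i,n)-T(u,n)-\partial_iT(u,n)\}.
$$

The expression in braces equals $\frac12\partial_i^2T$ at a point between $u$ and $u+e_i$. Taking $N>6d$ and applying Lemma 3.1, we obtain $\partial_i^2T=0$. After shrinking $\Omega$, this holds throughout $\Omega$ for every $i$.

**Step 2: Finding the blocks.** From now on, $\ell$ denotes $\log\lambda$ and $D$ its $k\times d$ Jacobian. Put $g=D^\top{\rm diag}(\lambda)D$. For $\xi$ near $\xi_0$, choose $u^\circ$ with $D^\top u^\circ+\nabla\rho=0$. On the line $(u^\circ+n\lambda,n)$ the point $\xi$ is critical, and $J=J_0+ng$ for a symmetric matrix $J_0$.

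By Step 1, $T$ is a polynomial in $u$ of degree at most $k$ for each $n$. Expand it about one such line and use (R). For large $n$, its coefficients are rational functions of $n$ with real poles.

Fix $u$. By (3.12), each $\hat\lambda_i$ has a rational logarithmic derivative in $n$. Functions with this property and with pairwise non-rational ratios are linearly independent over the rational functions. To see this, differentiate a shortest relation and eliminate one term.

Group the $\hat\lambda_i$ according to whether their ratios are rational. The sum over each group is positive, and the total $T$ is rational. By linear independence, every $\hat\lambda_i$ is rational in $n$. Its logarithmic derivative is then a sum of simple poles with integer residues, so

$$
\nabla_uT=\sum_b\frac{w_b}{n+b},\qquad w_b\in\mathbb Z^k,
$$

where $b$ ranges over a fixed finite set of real numbers. The vectors $w_b$ are continuous in $u$, and hence constant.

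On the line through $u^\circ$, (3.1) gives $\nabla_uT=D(J_0+ng)^{-1}D^\top\lambda$. Apply (3.6) to $J_0$, and put $X_b=E_bD^\top\lambda$. Then $w_b=DX_b$ and

$$
\sum_i\lambda_iw_{b,i}w_{b',i}=\delta_{bb'}\sum_i\lambda_iw_{b,i}.
$$

For $b=b'$ this reads $\sum_i\lambda_iw_{b,i}(w_{b,i}-1)=0$. The entries are integers, so each is $0$ or $1$. The case $b\ne b'$ shows that the supports are disjoint. Thus the nonzero $w_b$ are the indicators of disjoint blocks $S_1,\dots,S_m$. Denote the corresponding values and fields by $b_l$ and $X_l$.

**Step 3: Separating the totals.** Put $\tau_l=\lambda_{S_l}$. Since $DX_l=1_{S_l}$ is constant and $\ell$ is an immersion, the fields $X_l$ are smooth and commute. They satisfy $X_l\log\tau_{l'}=\delta_{ll'}$ and $gX_l=\nabla\tau_l$. The last identity in (3.6) gives $\sum_l\nabla\tau_l=\nabla|\lambda|$, so $|\lambda|-\sum_l\tau_l$ is constant.

Differentiate $X_lF=u_{S_l}-n\tau_l+X_l\rho$ with respect to $\xi$ at a critical point on the line. Since $JX_l=(n+b_l)gX_l$, we get

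$$
-(n+b_l)\nabla\tau_l=-n\nabla\tau_l+\nabla(X_l\rho).
$$

Hence $X_l\rho=a_l-b_l\tau_l$ for a constant $a_l$. In local coordinates $(\tau,\xi')$ with $X_l=\tau_l\,\partial/\partial\tau_l$,

$$
\ell=\sum_l1_{S_l}\log\tau_l+\ell'(\xi'),\qquad
\rho=\sum_l(a_l\log\tau_l-b_l\tau_l)+\rho'(\xi'),
$$

and $\sum_ie^{\ell_i'}$ is constant.

For fixed $n$, the function $\Phi$ differs from the critical value for $(\ell',\rho')$ by functions of the single sums $u_{S_l}$. As in Step 3 of Lemma 3.3, the pair $(\ell',\rho')$ is therefore coherent. Lemma 3.3 now gives (2.5) and (2.6) on an open set, with real constants.

Lemma 3.4 identifies $\Pi$. The last two paragraphs of Section 3.2, with $(\tau,\theta)$ in place of $\theta$, extend the form of the model and of $\pi_{\rm MAP}$ to all of $\Xi$. ∎

### 3.5. Proof of Proposition 2.1

For part 1, use the branch with $x^0=p(\cdot;\xi_0)$ and an arbitrarily small ball $V$. The predictive probabilities are bounded away from zero for distant points of $\Omega$. So (3.4) holds with error $o(n^{-3d})$. By (3.5), the hypothesis of Lemma 3.1 is satisfied, and Lemma 3.3 gives the conclusion.

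For part 2, de Finetti's theorem gives a mixing measure on the closed simplex whose predictive probabilities are the plug-in probabilities. For positive counts, only its restriction $\mu$ to the open simplex matters. Equation (3.4) holds exactly, so Lemmas 3.1, 3.3 and 3.4 show that $\mu$ is proportional to a beta law on a coin model $q$.

The plug-in is therefore $q(\cdot;\bar\theta(u))$ for all positive counts. By Section 3.1, every $\xi$ is a limit of MAP estimates for such counts. Hence $p(\cdot;\xi)=q(\cdot;\theta(\xi))$ on $\Xi$, with $\theta(\xi)$ given by (2.3). The image of $\theta$ is open and contains the dense set of points $\bar\theta(u)$. The last paragraph of Section 3.2 identifies $\pi_{\rm MAP}$. ∎
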